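\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{\rm s}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NAoI}{\mathrm{NAoI}}
\newcommand{\head}[1]{\vspace{0.5ex}\noindent\textbf{#1}}

\begin{document}

\title{Optimal Age of Information of Age-Threshold CSMA: A Phase Transition at Packet Length $N(N+1)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In age-threshold Carrier-Sense Multiple Access (CSMA), a source pauses for $H$ mini-slots after each delivery and then contends with a fixed probability $p$. We study $N\ge2$ symmetric generate-at-will sources that send packets of $L$ mini-slots over a collision channel with error-free sensing and feedback. We ask how far the long-run Age of Information (AoI), minimized over all $(p,H)$, lies above that of the best centralized scheduler. No mean-field approximation is used.

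We prove that this gap is zero if and only if $L\ge L_c=N(N+1)/2$. In that case the centralized optimum is approached, though not attained, with $H=(N-1)L$ and $p\to1$. For every $L<L_c$, the gap is within absolute constant factors of $\min\{N\sqrt L,\,N+L_c-L\}$. We also find its leading term at both ends of this range. It is $N\sqrt{L/2}$ when $1\ll L\ll N^2$, and it is given by an entropy equation when $0<L_c-L\ll N^2$. In particular, for large $N$ the gap drops from about $0.445N$ to zero when $L$ goes from $L_c-1$ to $L_c$. The existing mean-field fixed point for long pauses misses this transition.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) of a source is the age of its newest packet at the receiver. When identical sources share a reliable channel, a central scheduler minimizes the average AoI by serving them in turn~\cite{kadota}. Random Access needs no scheduler, but it loses time to idle slots and collisions, and it serves the sources in an irregular order. A basic question is how much freshness a simple Random Access protocol must give up.

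Age-threshold CSMA is one of the simplest age-aware protocols. Its only parameters are a pause length $H$ and a transmission probability $p$. Chen, Fan, Zhao, Hou, and Kadota~\cite{source} formulated it for an arbitrary packet length $L$, solved the case $H=0$ exactly, and gave a mean-field approximation for $H>0$. They optimized the parameters over a grid with $Np\le2.6$ and $p\le0.25$. In each joint optimization they tabulate, the approximation selects $p$ at the upper end of this range. This leaves open how good the protocol is when its parameters are unrestricted, and what prevents a larger $p$.

The answer depends on a competition between two phases. In one, the pauses stagger the sources so that only one is eligible at a time. In the other, all sources are eligible and nearly all transmissions collide. Let $q=1-p$ be small and $H=(N-1)L$. Leaving the first phase takes about $q^{-L}$ transmissions. Leaving the second takes about $q^{-N(N-1)/2}$, and meanwhile the ages are of order $q^{-(N-1)}$. This suggests that congestion is negligible exactly when $L>N(N-1)/2+N-1$. We prove this, and we determine the loss for shorter packets.

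\head{Our contributions.}
Consider the symmetric, error-free, generate-at-will model of~\cite{source}. Let $G^\star$ be the infimum over $(p,H)$ of the long-run network AoI, minus the centralized optimum. Put $L_c=N(N+1)/2$.
\begin{itemize}
\item For every $N\ge2$, we show that $G^\star=0$ if and only if $L\ge L_c$ (Theorem~\ref{thm:exact}).
\item We obtain the leading term of $G^\star$, and parameters that approach it, when $1\ll L\ll N^2$ (Theorem~\ref{thm:short}) and when $0<L_c-L\ll N^2$ (Theorem~\ref{thm:critical}).
\item We show that $G^\star=\Theta(\min\{N\sqrt L,\,N+L_c-L\})$ uniformly over $N\ge2$ and $1\le L<L_c$ (Theorem~\ref{thm:order}).
\item We show that the long-pause mean-field fixed point of~\cite{source} always predicts a gap of at least $\sqrt{N(N-1)L/2}$ for $L\ge2$. This floor is asymptotically the true optimal gap when $1\ll L\ll N^2$, but the protocol beats it for long packets (Sec.~\ref{sec:mf}).
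\end{itemize}

\head{Related work.}
The closest work falls into three groups: (i) exact analysis of age thresholds, (ii) large-network analysis, and (iii) protocols designed to imitate a schedule.

Yavascan and Uysal~\cite{yavascan} solved the case $L=1$, known as threshold ALOHA. They found a product-form stationary law and an optimized AoI of $1.4169N$. We use their product form for a comparison chain in Lemma~\ref{lem:congestion}. It does not describe the network when $L\ge2$, because idle slots and transmissions then consume different amounts of a pause. The coexistence of an efficient and a congested phase is classical for ALOHA~\cite{carleial}.

Chen, Gatsis, Hassani, and Saeedi Bidokhti~\cite{thinning} relate the large-network AoI of age-based thinning to the throughput of the underlying access scheme. Together with the throughput of CSMA~\cite{kleinrock}, this suggests the square-root term in Theorem~\ref{thm:short}. What we add there is a proof for the fixed-$p$ protocol, a converse over all parameters, and a range of validity. The analyses in~\cite{fanhou,source} treat the other sources as a mean field.

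Deterministic waiting after a success is a known way to form collision-free schedules. Examples are learning MACs~\cite{fang}, 1-persistent threshold ALOHA and its variants~\cite{dester1,dester2}, and self-adaptive threshold ALOHA~\cite{sata}, which reaches the round-robin AoI. These protocols use one rule after a success and another after a collision, so that the schedule is absorbing. Fresh-CSMA~\cite{fresh} imitates max-weight scheduling through age-dependent backoff. Age-threshold CSMA uses the same probability at every opportunity, so its schedule breaks infinitely often. We know of no earlier result that identifies when such a protocol can match centralized scheduling.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:framework} develops bounds for the two phases, and Sec.~\ref{sec:opt} uses them to optimize the protocol. Sec.~\ref{sec:mf} compares the results with the mean-field analysis, and Sec.~\ref{sec:summary} concludes.

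\section{Network Model}\label{sec:model}

We use the model of~\cite{source}, with $N\ge2$ sources and integer packet length $L\ge1$. Logarithms are natural, $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

\head{Age-threshold CSMA Protocol.}
An \emph{opportunity} is a mini-slot at whose beginning no transmission is in progress. At each opportunity, every \emph{eligible} source independently starts sending a fresh packet with probability $p\in(0,1)$. If none does, the slot is idle. Otherwise a \emph{transmission} occupies $L$ slots. It is a success if exactly one source takes part, and a collision otherwise. A source that starts a success in slot $t$ becomes eligible again in slot $t+L+H$, where $H\ge0$ is an integer. It stays eligible until its next success. We write
\begin{gather*}
q=1-p,\quad x=p/q,\quad T=L+H,\quad \sigma=T-NL,\\
K=\lceil T/L\rceil-1=N-1+\lceil\sigma/L\rceil .
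\end{gather*}
A source that is paused at an opportunity must have succeeded in one of the last $K$ transmissions.

\head{Markov Chain Model.}
Index the transmissions by $u$. Transmission $u$ starts in slot $t_u$, after a \emph{gap} of $g_u$ idle slots, with $n_u$ eligible sources. We call it \emph{solo} if $n_u=1$ and \emph{contested} otherwise. Given $n_u=n$, it succeeds with probability
\[
a_n=\frac{npq^{n-1}}{1-q^n}=\frac{nx}{(1+x)^n-1},
\]
which decreases in $n$. The winner is uniform among the eligible sources.

The remaining pause times at the slots $t_u$ form a finite Markov chain. Let $J$ be the state in which all sources are eligible. A long gap leads from any state to $J$, so the process has a unique stationary version, which is ergodic. Waiting times have geometric tails. Long-run averages are therefore stationary expectations, whatever the initial state. We use $\Prob,\E$ for a typical transmission and $\Prob_{\rm s},\Es$ for a typical success, and set
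\[
\phi=\Prob(n_u=N),\qquad \theta=\Prob(n_u\ge2).
\]

A \emph{history} is the past up to the end of a transmission. The \emph{oldest} source is the one whose latest success is earliest. It is eligible whenever any source is. After transmission $u-1$, let $e_u$ be the number of slots until the oldest source is eligible. Let $\gamma_u$ be the number of further slots for which it would stay silent if nobody else transmitted. Then $\gamma_u$ is independent of the history, $\Prob(\gamma_u=j)=pq^j$ for $j\ge0$, and
\begin{equation}\label{eq:gap}
g_u\le e_u+\gamma_u,\quad\text{with equality if $u$ is solo.}
\end{equation}
We write $B_k$ for a sum of $k$ independent copies of $\gamma_u$.

\head{Network Age of Information.}
The AoI of a source is reset to $L$ at each delivery and otherwise grows by one per slot. Its long-run mean, averaged over the sources, is $\NAoI$.

Suppose that the latest delivery in the network occurred $j$ slots ago. Since successes do not overlap, the sorted ages are at least $L+j,2L+j,\dots,NL+j$. Hence
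\begin{equation}\label{eq:ages}
\text{average age}\ \ge\ L(N+1)/2+j .
\end{equation}
Deliveries are at least $L$ slots apart, so the time average of $j$ is at least $(L-1)/2$. Thus no policy, centralized or not, beats
\[
\NAoI_{\rm c}=L+(NL-1)/2,
\]
and round robin attains this value. Define
\[
G=G(p,H)=\NAoI-\NAoI_{\rm c},\qquad G^\star=\inf_{p,H}G(p,H).
\]
Let $I$ be the time from a success to the next success of the same source. Summing ages over these interdelivery intervals gives $\NAoI=L-\frac12+\Es[I^2]/(2\Es I)$. This step needs no independence. Equivalently,
\begin{equation}\label{eq:G}
2G=\Es I-NL+\frac{\mathrm{Var}_{\rm s}(I)}{\Es I}
=\frac{\Es[I(I-NL)]}{\Es I}.
\end{equation}

\section{Age of Information Analysis Framework}\label{sec:framework}

We first relate $G$ to lost channel time and to $\phi$. We then solve the collision-free phase exactly. This solution yields a lower bound on $\phi$ for the converses and an upper bound on $\theta$ for achievability.

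\subsection{Elementary Bounds}

\begin{lemma}\label{lem:basic}
Let $w(n)=\frac1{nx}+\frac{L(n-1)x}{2}$. Then
\begin{equation}\label{eq:waste}
2G\ge\sigma,\qquad 2G\ge N\,\Es[w(n_u)].
\end{equation}
If $G\le NL$, then $\Prob(\text{success})\ge1/3$ and
\begin{equation}\label{eq:jamage}
G\ge \frac{L\phi}{3}\cdot\frac{1-a_N}{a_N}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:G} and $I\ge T$. Let $Y$ be the time between consecutive successes in the network, so $\Es I=N\Es Y$. Consider an opportunity with $n\ge1$ eligible sources. An idle slot is $1/(nx)$ times as likely as a success, and a collision is at least $(n-1)x/2$ times as likely. Hence $\Es Y\ge L+\Es[w(n_u)]$, which gives the second bound.

If $G\le NL$, then $L/\Prob(\text{success})\le\Es Y\le3L$. Let $R$ be the number of collisions between consecutive successes, so $Y\ge L(R+1)$. Averaging \eqref{eq:ages} over time gives
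\[
G\ge\frac{\Es[Y(Y-L)]}{2\Es Y}\ge\frac L3\,\Es\!\left[\frac{R(R+1)}2\right].
\]
Now $R(R+1)/2$ is the sum, over these transmissions, of the length of the run of collisions starting there. A run starting in $J$ has mean length $(1-a_N)/a_N$, and there are at least $\phi$ visits to $J$ per success.
\end{proof}

By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:w}
w(n)\ge\sqrt{2L}-\tfrac{Lx}2\ \ (n\ge1),\quad w(n)\ge\sqrt L\ \ (n\ge2).
\end{equation}
Define $h(s)=(1+s)\log(1+s)-s\log s$, with $h(0)=0$, and
\[
\kappa=N!\,p^Nq^{N(N-1)/2},\qquad
\Omega=\prod_{n=1}^N\Bigl(1+\frac2{nx}\Bigr).
\]
Comparison with an integral gives $\log\Omega\le Nh(2/(Nx))$. Thus $\Omega=e^{O(N)}$ if $Nx\ge1$, and $\Omega=e^{o(N)}$ if $Nx\to\infty$. From $nx/(1+nx)\le1-q^n\le np$ and the binomial theorem,
\begin{equation}\label{eq:a}
q^{n-1}\le a_n\le(q+np)q^{n-1},\quad \frac1{a_n}\ge1+\frac{(n-1)x}2 .
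\end{equation}
Consequently,
\begin{equation}\label{eq:prod}
\prod_{n=1}^Na_n\le\kappa\Omega,\qquad \prod_{n=2}^N(1-a_n)\ge\frac1\Omega .
\end{equation}

\begin{lemma}\label{lem:collapse}
From the start of a contested transmission, the probability of $K$ consecutive collisions is at least
\[
\psi=(p/2)^{1+\lceil\sigma_+/L\rceil}/\Omega .
\]
After these collisions all sources are eligible.
\end{lemma}

\begin{proof}
After $i$ collisions, at least $\max\{2,N-K+i\}$ sources are eligible. At most $1+\lceil\sigma_+/L\rceil$ indices $i\in\{0,\dots,K-1\}$ have $N-K+i\le1$. Each contributes a factor of at least $1-a_2\ge p/2$. The other indices are covered by distinct factors of the second product in \eqref{eq:prod}.
\end{proof}

\subsection{The Collision-Free Phase}

Call a history \emph{ordered} if its last $N$ transmissions are successes of $N$ distinct sources. A solo transmission is always a success of the oldest source. Hence $N$ consecutive solo transmissions create an ordered history, and further ones preserve it. Define the \emph{gap chain}
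\begin{equation}\label{eq:chain}
\hat g_u=\Bigl(\sigma_+-\sum_{j=1}^{N-1}\hat g_{u-j}\Bigr)_++\gamma_u ,
\end{equation}
and call $u$ a \emph{renewal} if $\hat g_u\ge\sigma_+$. Put
\[
Z=\Prob(B_N\ge\sigma_+),\qquad \beta=\Prob(B_{N-1}\ge L).
\]

\begin{lemma}\label{lem:chain}
(i) Start the gap chain from the gaps of an ordered history. The next contested transmission is the first $u$ with
\begin{equation}\label{eq:break}
\hat g_{u-N+2}+\dots+\hat g_u\ge L+\sigma,
\end{equation}
and the actual gaps agree with the chain before it.

(ii) Let $\nu$ be the law of $(\gamma_1,\dots,\gamma_N)$ conditioned on their sum being at least $\sigma_+$. Then $\nu$ is a stationary law for $N$ consecutive terms of the chain.

(iii) Given the past, each index is a renewal with probability at least $q^{\sigma_+}$. Renewals cut the chain into i.i.d.\ cycles of mean length $Zq^{-\sigma_+}$. The sum of the $N-1$ terms starting at a renewal is distributed as $\sigma_++B_{N-1}$.
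\end{lemma}

\begin{proof}
(i) The oldest source becomes eligible at $t_{u-N}+T$. The channel becomes free at $t_{u-N}+NL+\sum_{j=1}^{N-1}g_{u-j}$. So $e_u$ is the first term of \eqref{eq:chain}. Left alone, the oldest source would transmit at
\[
t_{u-N+1}+(N-1)L+\hat g_{u-N+2}+\dots+\hat g_u .
\]
The second oldest source becomes eligible at $t_{u-N+1}+T$. Transmission $u$ is contested exactly when this is no later than the displayed time, which is \eqref{eq:break}. Otherwise it is solo, and we continue by induction.

(ii) The law $\nu$ is exchangeable. Under $\nu$, the conditional law of the last coordinate given the others is \eqref{eq:chain}. Dropping the first coordinate and appending a new one therefore preserves $\nu$.

(iii) The first term of \eqref{eq:chain} is at most $\sigma_+$. By memorylessness, at a renewal $\hat g_u-\sigma_+$ is a copy of $\gamma_u$ independent of the past. For the next $N-1$ indices the first term of \eqref{eq:chain} vanishes. After that, the terms preceding $u$ no longer enter the recursion. So the chain regenerates at $u$. Finally, $\gamma_u\ge\sigma_+$ forces a renewal, and the stationary frequency of renewals is $q^{\sigma_+}/Z$ by (ii).
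\end{proof}

Part (ii) is analogous to the product form of closed queueing networks~\cite{gordon}.

\subsection{A Lower Bound on Congestion}

\begin{lemma}\label{lem:congestion}
Let $V=\max\{Z,\beta\}/(q^{\sigma_+}\beta)$. For $1\le\ell<N$,
\[
\Prob(n_u\le\ell)\le\phi\,\frac{(2N+K)V\Omega}{\psi}
\binom K{N-\ell}\prod_{n=\ell+1}^Na_n .
\]
\end{lemma}

\begin{proof}
The ratio $\Prob(n_u\le\ell)/\phi$ is the mean number of visits to $\{n_u\le\ell\}$ in an excursion from $J$. It is at most the largest mean hitting time of $J$, times the probability that an excursion reaches this set. We bound these two factors.

\emph{Step 1: hitting $J$.} From any history, the next $N$ transmissions either include a contested one or create an ordered history. In the second case, follow the gap chain. Its first renewal takes at most $q^{-\sigma_+}$ steps on average. Group the subsequent cycles into blocks of $N-1$ cycles. By Lemma~\ref{lem:chain}(iii), the blocks are i.i.d., and the first $N-1$ terms of a block sum to at least $L+\sigma_+$ with probability $\beta$. By Wald's identity, the mean number of transmissions until a contested one is at most
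\[
N+q^{-\sigma_+}+(N-1)Zq^{-\sigma_+}/\beta\le2NV .
\]
By Lemma~\ref{lem:collapse}, the state $K$ steps later is $J$ with probability at least $\psi$. Repeating this trial bounds the mean hitting time by $(2N+K)V/\psi$.

\emph{Step 2: leaving $J$.} Put $m=N-\ell$. If $m>K$, the set cannot be reached. Otherwise, consider a register of $K$ bits, initially all zero. At each step it drops its oldest bit and appends a new one. If it held $j$ ones before the step, the new bit is one with probability $b_j$, where $b_j=a_{N-j}$ for $j<m$ and $b_m=0$.

Start the network in $J$. Until the register holds $m$ ones, we can couple the two so that every success appends a one. Indeed, if this has held so far and the register has $j<m$ ones, then $n_u\ge N-j$, so $a_{n_u}\le b_j$. Under this coupling the network is in $J$ whenever the register is zero. So the excursion reaches $\{n_u\le\ell\}$ only if the register reaches $m$ ones before returning to zero.

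As in~\cite{yavascan}, give each string with $j\le m$ ones the weight $\pi_j$, where
\[
\pi_0=1,\qquad \pi_{j+1}(1-b_{j+1})=\pi_jb_j\quad(j<m),
\]
and give all other strings weight zero. The balance equations are $\pi_{j+1}=\pi_jb_j+\pi_{j+1}b_{j+1}$ and $\pi_j=\pi_j(1-b_j)+\pi_{j+1}(1-b_{j+1})$, and both hold. So the mean number of visits to strings with $m$ ones, per excursion from zero, is $\binom Km\pi_m$. By \eqref{eq:prod}, $\pi_m\le\Omega\prod_{n>\ell}a_n$.
\end{proof}

\begin{corollary}\label{cor:phi}
Suppose $G\le\min\{L/2,N\sqrt L/4\}$, and let $f=2G/(N\sqrt L)$. Then
\begin{equation}\label{eq:phi}
\frac Nx\le\frac{2G}{1-f},\qquad
\phi\ge\frac{p^2q^{\sigma_+}\beta}{72N^2\Omega^3\kappa Z}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:waste} and \eqref{eq:w}, $\Prob_{\rm s}(n_u\ge2)\le f\le1/2$. Since $w(1)=1/x$, the first bound follows. Also $\Prob(n_u=1)\ge1/6$ by Lemma~\ref{lem:basic}. Since $\sigma\le L$, we have $K\le N$, $\psi\ge p^2/(4\Omega)$, and $Z\ge\beta$. Apply Lemma~\ref{lem:congestion} with $\ell=1$, and then \eqref{eq:prod}.
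\end{proof}

\subsection{An Upper Bound on Contention}

Throughout this subsection we assume
\begin{equation}\label{eq:assume}
\sigma\ge0,\qquad \sigma+8Nq/p\le L/2 .
\end{equation}
In particular, $K\le N$. We will use the bound
\begin{equation}\label{eq:esum}
\textstyle\sum_u e_u\le\sigma,
\end{equation}
where the sum runs over $N$ consecutive transmissions or over one interdelivery interval. To see it, let $t$ be the last slot counted by the sum. No source is eligible at $t$, so the $T$ slots ending at $t$ contain the latest success of every source. They therefore contain at most $\sigma$ idle slots. In both cases, one of these successes precedes all slots counted by the sum.

Let $S$ denote the sum of the $N$ coordinates under $\nu$, and put
\[
\varepsilon=\frac{\Prob(B_{N-1}\ge L+\sigma)}Z,\qquad
r=\frac18\min\Bigl\{q^\sigma,\frac{p^2\kappa}\Omega\Bigr\}.
\]
Thus $\varepsilon$ is the probability of \eqref{eq:break} under $\nu$.

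\begin{lemma}\label{lem:lock}
Under \eqref{eq:assume}, there is an absolute constant $C$ such that $\theta\le CN\varepsilon/r$ and, for every $\tau>0$,
\[
\Prob(g_1+\dots+g_N>\tau)\le C\bigl(N\varepsilon/r+\nu(S>\tau)\bigr).
\]
\end{lemma}

\begin{proof}
Both claims are trivial if $\varepsilon>q^\sigma/64$. Otherwise, $M=\lfloor1/(16\varepsilon)\rfloor$ satisfies $M\ge1/(32\varepsilon)\ge2q^{-\sigma}$. Call $u$ a \emph{restart} if the preceding history is ordered, its last $N-1$ gaps sum to at most $L/2$, and $e_u+\gamma_u\ge\sigma$. A restart is a renewal of the gap chain.

\emph{Step 1: from any history, a restart occurs within $4N$ transmissions with probability at least $r$.} By Markov's inequality, the next $N$ values of $\gamma_u$ sum to at most $8Nq/p$ with probability at least $7/8$. By \eqref{eq:gap}, \eqref{eq:assume}, and \eqref{eq:esum}, the following two cases therefore have total probability at least $7/8$.

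In the first case, the next $N$ transmissions are solo and their gaps sum to at most $L/2$. The following index is then a restart with probability at least $q^\sigma$.

In the second case, one of them is contested. Starting from the first such transmission, $K$ collisions occur with probability at least $p^2/(4\Omega)$. They are followed by $N$ successes with zero gaps with probability $\prod_{n=1}^Nnpq^{n-1}=\kappa$. The next index then has $e_u=\sigma$ and is a restart.

\emph{Step 2: the gap chain after a renewal.} Let $A$ be an event about $N$ consecutive terms. Start the chain at a renewal, and let $\mu$ be the mean number of occurrences of $A$ that begin at the first $M$ indices. The stationary chain has a renewal among its first $M$ indices with probability at least $1-(1-q^\sigma)^M\ge1/2$. Counting its occurrences over $2M$ indices gives $\mu/2\le2M\nu(A)$. Thus $\mu\le4M\nu(A)$.

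Now consider the $M$ transmissions beginning at a restart. The windows in \eqref{eq:break} that begin at or after the restart cause a contested transmission with probability at most $4M\varepsilon\le1/4$. Each window that begins earlier has sum at most $L/2$ plus the $N-1$ terms starting at the restart. These windows contribute at most $\Prob(B_{N-1}\ge L/2)\le1/8$. So all $M$ transmissions are solo with probability at least $1/2$.

\emph{Step 3: counting.} Mark $u$ if it is contested or if $g_{u-N+1}+\dots+g_u>\tau$. Let $U\le M$ be the supremum over histories of the mean number of marks among the next $M$ transmissions. Split these marks at the first restart and at the first contested transmission from then on. Steps 1 and 2 give
\[
U\le 4N/r+N+4M\nu(S>\tau)+(1+U)/2 .
\]
The stationary probability of a mark is at most $U/M$. This proves the second claim. Taking $\tau=\infty$ proves the first.
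\end{proof}

\subsection{Interdelivery Interval}

Put $X=(I-NL)_+$. Since $\Es I\ge NL$, \eqref{eq:G} gives
\begin{equation}\label{eq:GX}
2G\le\Es X+\Es[X^2]/(NL).
\end{equation}

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:assume}, and suppose $\xi:=NL\sqrt{8\theta q^{1-N}}\le1$. Then, under $\Prob_{\rm s}$,
\begin{align*}
\Es X&\le\xi+\sigma+(N+\xi)q/p,\\
\|X\|&\le\xi+\sigma+(N+1)q/p+\sqrt{(N+1)q}/p .
\end{align*}
\end{lemma}

\begin{proof}
Let an interval of source $i$ contain $D$ transmissions, counting its final success, and let $k$ of them be contested. Each source makes at most one solo transmission in the interval, since any other source that has succeeded in it is younger than $i$. So $D\le N+k$. By \eqref{eq:gap} and \eqref{eq:esum},
\[
X\le Lk+\sigma+\textstyle\sum_{u=1}^D\gamma_u .
\]
Every transmission lies in one interval of each source. Since $\theta\le1/2$, this gives $\Es k=N\theta/\Prob(\text{success})\le2N\theta$.

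Source $i$ is paused for at most $K\le N$ transmissions. It then wins each one with probability $a_n/n\ge q^{N-1}/N$. So from the start of any transmission in the interval, the mean number of remaining transmissions, including that one, is at most $2Nq^{1-N}$. Summing over the contested transmissions gives
\[
\Es[k(k+1)/2]\le2Nq^{1-N}\,\Es k .
\]
Hence $L\|k\|\le\xi$ and $\|D\|\le N+\xi$. Finally, $D$ is a stopping time, and $\gamma_u$ has mean $q/p$ and variance $q/p^2$. By Wald's identities, $\sum_{u\le D}(\gamma_u-q/p)$ has mean zero and second moment $q\,\Es D/p^2$. Both bounds follow.
\end{proof}

\section{Optimization of Age-threshold CSMA Networks}\label{sec:opt}

We treat three ranges of the packet length and then combine them. Throughout, $L_c=N(N+1)/2$ and $\delta=L_c-L$. Note that $L-N(N-1)/2=N-\delta$.

\subsection{Long Packets: $L\ge L_c$}

\begin{theorem}\label{thm:exact}
Let $N\ge2$ and $L\ge1$. Then $G^\star=0$ if and only if $L\ge N(N+1)/2$. In that case $G(p,(N-1)L)\to0$ as $p\to1$.
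\end{theorem}

\begin{proof}
Implied constants in this proof may depend on $N$ and $L$. As $q\to0$, we have $\Omega\to1$, $\kappa=\Theta(q^{N(N-1)/2})$, and $\beta=\Theta(q^L)$.

Let $\delta\le0$ and $H=(N-1)L$. Then $\sigma=0$, $Z=1$, and $\varepsilon=\beta$. Condition \eqref{eq:assume} holds for small $q$. Lemma~\ref{lem:lock} gives $\theta=O(q^{N-\delta})$, so $\xi^2=O(q^{1-\delta})\to0$. Lemma~\ref{lem:moments} and \eqref{eq:GX} give $G\to0$.

Conversely, suppose that $G\to0$ along some sequence of parameters. Since $\sigma\le2G$ is an integer, eventually $\sigma_+=0$ and $Z=1$. Corollary~\ref{cor:phi} gives $q\to0$ and $\phi\ge cq^{N-\delta}$ for some $c>0$. Since $a_N\le Nq^{N-1}$, \eqref{eq:jamage} gives $G\ge c'q^{1-\delta}$ for some $c'>0$. This forces $\delta\le0$.
\end{proof}

The infimum is never attained, because $G>0$ by \eqref{eq:waste}. Long packets also help when $p$ is held fixed.

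\begin{corollary}\label{cor:fixedp}
For fixed $N\ge2$ and $p\in(0,1)$,
\[
\lim_{L\to\infty}G(p,(N-1)L)=\frac{N(1-p)}{2p}.
\]
\end{corollary}

\begin{proof}
Here $r$ does not depend on $L$, and $\varepsilon$ decays exponentially in $L$. Hence $\xi\to0$. Lemma~\ref{lem:moments} and \eqref{eq:GX} give the upper bound. By \eqref{eq:waste} and \eqref{eq:w}, $2G\ge N\min\{q/p,\sqrt L\}$.
\end{proof}

\subsection{Short Packets: $L\ll N^2$}

\begin{theorem}\label{thm:short}
There is an absolute constant $C$ such that, for all $N\ge2$ and $L\ge1$,
\[
-\frac N4-CL\ \le\ G^\star-N\sqrt{L/2}\ \le\ CNL^{1/3}.
\]
In particular, $G^\star\sim N\sqrt{L/2}$ if $L\to\infty$ and $L/N^2\to0$. In that limit this gap is achieved by
\begin{equation}\label{eq:param}
m=\lceil NL^{-1/3}\rceil,\quad H=(N-m)L,\quad p=\frac{\sqrt{2/L}}m .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix a large absolute constant $A$. Choose $0<c_0\le A^{-2}$ with $c_0+\sqrt{2c_0}\le1/24$. If $L>c_0N^2$, the bound is trivial for large $C$. So let $L\le c_0N^2$, which implies $N\ge A$. It suffices to consider parameters with $G\le N\sqrt{L/2}$. We claim that
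\begin{equation}\label{eq:xsmall}
x<\max\{A/N,1/L\}.
\end{equation}
Given the claim, \eqref{eq:waste} and \eqref{eq:w} yield $G\ge N\sqrt{L/2}-(AL+N)/4$.

Suppose that \eqref{eq:xsmall} fails. Then $\lambda:=\log(1/q)\ge A/(2N)$ and $p\ge1/(2L)$. Also $\sigma\le N\sqrt{2L}$ and $K\le3N$. With constants independent of $A$, we have $\Omega=e^{O(N)}$ and
\[
1/\psi\le\Omega\,(4L)^{2+N\sqrt{2/L}}=e^{O(N)}.
\]
Since $\beta\ge q^L$, we have $V\le q^{-L-\sigma_+}\le e^{\lambda N^2/24}$.

Take $\ell=\lceil N/2\rceil$. For $n>\ell$ and large $A$, \eqref{eq:a} gives
\[
a_n\le(1+(n-1)\lambda)e^{-(n-1)\lambda}\le2e^{-\lambda N/4}\le1/6 .
\]
Since $\Prob(\text{success})\ge1/3$, it follows that $\Prob(n_u\le\ell)\ge1/6$. There are at least $N/3$ values $n>\ell$, so $\prod_{n>\ell}a_n\le2^Ne^{-\lambda N^2/12}$. Lemma~\ref{lem:congestion} now gives
\[
1/6\le e^{O(N)-\lambda N^2/24}\le e^{O(N)-AN/48}.
\]
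This is false for large $A$, which proves \eqref{eq:xsmall}.

\emph{Upper bound.} By Theorem~\ref{thm:exact}, we may assume $L<L_c\le N^2$. With $H=0$ and $p=1/N$, a given source wins each opportunity with probability at least $1/(eN)$. Then $\Es[I^2]=O(N^2L^2)$ and $G=O(NL)$, which settles bounded $L$. So let $L$ be large and use \eqref{eq:param}. Then $m\le2NL^{-1/3}$, $K=N-m$, and $\rho:=Np\le\sqrt2L^{-1/6}$.

At least $m$ sources are eligible at every opportunity. Each gap is therefore dominated by a geometric variable of mean at most $1/(mp)$. This gives $\E g_u\le\sqrt{L/2}$ and $\|g_u\|\le\sqrt{2L}$.

Let $\Gamma_u=g_{u-K+1}+\dots+g_u$, and let $R_u$ count the collisions among transmissions $u-K,\dots,u-1$. A success at $u-j$ with $1\le j\le K-\lfloor\Gamma_u/L\rfloor$ leaves its source paused at $t_u$. These sources are distinct, so
\[
n_u\le m+R_u+\Gamma_u/L .
\]
By \eqref{eq:a}, the conditional collision probability is at most $pn_u$. Split $R_u$ into its conditional means and a sum of martingale differences. Using stationarity and $\|n_u\|\ge1$, we get
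\[
\E R_u\le\rho\,\E n_u,\qquad \|R_u\|\le(\rho+\sqrt\rho)\|n_u\| .
\]
Also $\|\Gamma_u/L\|=O(mL^{-1/6})$. Therefore
\[
\E n_u\le(1+O(L^{-1/6}))m,\qquad \|n_u\|=O(m).
\]
More precisely than above, $1-a_n\le\binom n2p^2/(npq^{n-1})\le np/(2(1-\rho))$. Since $\Prob(\text{success})\ge1-\rho$, counting lost slots gives
\begin{align}
\Es I-NL&\le\frac N{1-\rho}\Bigl(\E g_u+\frac{Lp\,\E n_u}{2(1-\rho)}\Bigr)\notag\\
&\le N\sqrt{2L}+O(NL^{1/3}).\label{eq:mean}
\end{align}

It remains to bound the variance. For a source $i$ eligible at $t_u$, let $d_i$ count the transmissions started since it became eligible, including $u$. Let $D'$ be this count at its success, and put $Q=\Prob(\text{success})\,\Es[D'^2]$, which is finite. We can charge $D'^2$ at the success, or spread it over the wait as $\sum_{j\le D'}(2j-1)$. With sums over eligible sources, this and Cauchy--Schwarz give
\[
Q=\E\Bigl[\frac{a_{n_u}}{n_u}\sum_id_i^2\Bigr]
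\le2\,\E\sum_id_i\le2\sqrt{Q\,\E[n_u^2/a_{n_u}]}.
\]
Hence $\Es[D'^2]=O(m^2)$. The wait $I-T$ contains at most $LD'$ busy slots. Its number of idle slots is dominated by a geometric variable with parameter $pq^{N-1}\ge p(1-\rho)$. Thus $\mathrm{Var}_{\rm s}(I)=O(L^2m^2+p^{-2})=O(L^2m^2)$. So $\mathrm{Var}_{\rm s}(I)/\Es I=O(NL^{1/3})$, and \eqref{eq:G} and \eqref{eq:mean} finish the proof.
\end{proof}

\subsection{Packets Just Below the Threshold: $0<L_c-L\ll N^2$}

The function $h$ increases from $0$ to $\infty$. For $y\ge0$, define $s(y)$ by
\begin{equation}\label{eq:s}
h(s(y))=h(y)+\log(e^2/2).
\end{equation}

\begin{theorem}\label{thm:critical}
Let $N\to\infty$ with $1\le\delta=o(N^2)$, and put $y=\delta/N$. Then
\[
G^\star\sim Ns(y)/2 .
\]
For every fixed $\eta>0$, the parameters
\begin{equation}\label{eq:param2}
p=\frac1{1+y},\quad H=(N-1)L+\lceil(1+\eta)Ns(y)\rceil
\end{equation}
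give $G\le((1+\eta)^2+o(1))G^\star$. In particular, $G^\star\sim s(0)N/2$ if $1\le\delta\ll N$, where $s(0)\approx0.890$. If $N\ll\delta\ll N^2$, then $G^\star\sim e^2\delta/4$.
\end{theorem}

\begin{proof}
The function $h$ is uniformly continuous. The quantity $vh'(v)=v\log(1+1/v)=h(v)-\log(1+v)$ increases from $0$ to $1$. Hence $s:=s(y)$ satisfies
\[
\max\{s(0),3y\}\le s=O(1+y)=o(N),
\]
and $s(y)/y\to e^2/2$ as $y\to\infty$. Moreover, multiplying $s$ by a fixed positive factor other than one changes $h(s)$ by at least a positive constant.

We use two standard estimates. For integers $m\ge Nq/p$,
\begin{equation}\label{eq:nb}
\frac1{(m+N+1)^2}\le\frac{\Prob(B_N\ge m)}{e^{Nh(m/N)}p^Nq^m}\le1 .
\end{equation}
The upper bound is Chernoff's. The lower bound follows from $\Prob(B_N=m)=\frac N{m+N}\binom{m+N}Np^Nq^m$ and the entropy bound on binomial coefficients. Also, for all $m\ge0$,
\begin{equation}\label{eq:maxp}
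p^Nq^m\le e^{-Nh(m/N)},
\end{equation}
with equality when $q/p=m/N$.

\emph{Lower bound.} First consider any sequence with $N\to\infty$, $L=\Theta(N^2)$, and $G=o(N^2)$. Corollary~\ref{cor:phi} applies with $f\to0$. It gives $Nx\to\infty$, so $Np\to\infty$ and $\Omega=e^{o(N)}$. Moreover,
\[
\beta\ge\binom{L+N-2}{N-2}p^{N-1}q^L\ge\frac{L^{N-2}p^Nq^L}{N!}.
\]
By Stirling's formula, \eqref{eq:phi} becomes
\begin{equation}\label{eq:phi2}
\phi\ge e^{o(N)}\Bigl(\frac{e^2L}{N^2}\Bigr)^Nq^{N-\delta}\,\frac{q^{\sigma_+}}Z .
\end{equation}

Now suppose that $G\le(1-\eta)Ns/2$ along a subsequence, for a fixed $\eta\in(0,1)$. Put $s'=(1-\eta/2)s$. By \eqref{eq:waste} and \eqref{eq:phi}, both $\sigma_+$ and $Nq/p$ are eventually at most $Ns'$. The ratio $\Prob(B_N\ge m)/q^m$ is nondecreasing in $m$, because $\Prob(\gamma_u\ge j+1)\ge q\,\Prob(\gamma_u\ge j)$ for every integer $j$. Applying \eqref{eq:nb} at $m=\lceil Ns'\rceil$ therefore gives
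\[
Zq^{-\sigma_+}\le e^{Nh(s')+o(N)}p^N .
\]
Insert this in \eqref{eq:phi2}. Use $L/N^2\to1/2$, and \eqref{eq:maxp} with $m=\delta-1$. Then
\begin{align*}
\phi q^{1-N}&\ge e^{o(N)}(e^2/2)^Ne^{-Nh(s')}p^{-N}q^{1-\delta}\\
&\ge e^{N(h(s)-h(s')+o(1))},
\end{align*}
which grows exponentially in $N$. By \eqref{eq:a}, $a_N\to0$ and $a_N\le Nq^{N-1}$. So \eqref{eq:jamage} makes $G$ exponentially large, a contradiction.

\emph{Upper bound.} Use \eqref{eq:param2}, and put $v=\sigma/N\ge(1+\eta)s$. Then $Nq/p=\delta\le\sigma=o(N^2)$, so \eqref{eq:assume} holds for large $N$. Also $Np\to\infty$, so $\Omega=e^{o(N)}$. For large $N$ we have $\kappa q^{-\sigma}\le(Npe^{-Np/4})^N\le1$. Hence
\[
r=e^{o(N)}(Np/e)^Nq^{N(N-1)/2}.
\]
Since $h((L+\sigma)/N)=\log(eN/2)+o(1)$, \eqref{eq:nb} gives
\[
\varepsilon\le\frac{\Prob(B_N\ge L+\sigma)}{\Prob(B_N\ge\sigma)}
\le e^{o(N)}(eN/2)^Ne^{-Nh(v)}q^L .
\]
By the equality case of \eqref{eq:maxp}, $p^{-N}q^{-\delta}=e^{Nh(y)}$. Therefore
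\[
q^{-N}\varepsilon/r\le e^{N(h(s)-h(v)+o(1))},
\]
which is exponentially small. Lemma~\ref{lem:lock} gives $N\theta\to0$ and $\xi\to0$. Lemma~\ref{lem:moments} then gives $\|X\|=O(\sigma)$.

For $m\ge\sigma$, the bound $v\ge3y$ implies
\[
\frac{\Prob(B_N=m+1)}{\Prob(B_N=m)}=q\,\frac{m+N}{m+1}\le\frac{v+1}{v+3}.
\]
So under $\nu$, $S-\sigma$ is dominated by a geometric variable of mean $(v+1)/2=o(\sigma)$. Thus $\nu(S>(1+\eta)\sigma)\to0$.

By Lemma~\ref{lem:lock}, with $\Prob_{\rm s}$-probability $1-o(1)$ the $N$ transmissions after a success are solo and their gaps sum to at most $(1+\eta)\sigma$. On this event the last of them belongs to the same source as that success, so $X\le(1+\eta)\sigma$. By Cauchy--Schwarz, the complement contributes $o(\sigma)$ to $\Es X$. Now \eqref{eq:GX} gives $2G\le(1+\eta+o(1))\sigma$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{All Packet Lengths Below the Threshold}

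\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $1\le L<L_c$,
\[
c\ \le\ \frac{G^\star}{\min\{N\sqrt L,\ N+L_c-L\}}\ \le\ C .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:short} gives $G^\star=O(N\sqrt L)=O(N^2)$. If $G^\star/(N+\delta)\to\infty$ along a sequence, then $N+\delta=o(N^2)$. This contradicts Theorem~\ref{thm:critical} and proves the upper bound.

Theorem~\ref{thm:short} also gives $G^\star\ge N\sqrt L/4$ when $L\le c_1N^2$, for an absolute constant $c_1>0$. So suppose that $c_1N^2<L<L_c$ and $G/(N+\delta)\to0$ along a sequence of networks and parameters. Each $N$ allows finitely many $L$, so Theorem~\ref{thm:exact} forces $N\to\infty$. Theorem~\ref{thm:critical} then forces $\delta\ge c_2N^2$ eventually, for some $c_2>0$.

Since $G=o(N^2)$, \eqref{eq:phi2} applies and $\sigma_+=o(N^2)$. Using $Z\le1$ and $q\le e^{-p}$, we obtain $\phi\ge\exp(c_2pN^2/2-O(N))$. This exceeds one for large $N$, because $Np\to\infty$. The contradiction proves the lower bound.
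\end{proof}

\section{Comparison with the Mean-Field Analysis}\label{sec:mf}

For $L\ge2$ and $H\ge L+1$, the analysis of~\cite{source} follows one tagged source. At each opportunity, all other sources are taken to be silent with a fixed probability $Q_2$. If $\pi_P$ is the fraction of opportunities at which the tagged source is paused, the fixed-point condition is $Q_2=(1-p(1-\pi_P))^{N-1}$. The predicted gap is \eqref{eq:G} evaluated in this model.

\begin{proposition}\label{prop:mf}
Let $N\ge2$, $L\ge2$, $H\ge L+1$, and $p\in(0,1)$. Every such fixed point predicts a gap of at least $\sqrt{N(N-1)L/2}$.
\end{proposition}

\begin{proof}
Put $\omega=p(1-\pi_P)$. A fraction $(1-\omega)^N$ of the opportunities are idle, and all others last $L$ slots. A fraction $\omega(1-\omega)^{N-1}$ are successes of the tagged source. So the mean interdelivery interval equals that of CSMA with no pause and transmission probability $\omega$. By the proof of Lemma~\ref{lem:basic}, it exceeds $NL$ by at least $Nw(N)$, evaluated at $x=\omega/(1-\omega)$. Finally, $w(N)\ge\sqrt{2L(N-1)/N}$ for every $x$.
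\end{proof}

By Theorem~\ref{thm:short}, this floor is asymptotically the true optimal gap when $1\ll L\ll N^2$. For long packets it is not. With $N=10$ and $L=55$, the centralized AoI is $329.5$. Every long-pause fixed point predicts more than $379$, while the true infimum is $329.5$.

The discrepancy does not require $p$ close to one. Take $N=10$, $p=0.25$, and $H=9L$. By Corollary~\ref{cor:fixedp}, the true gap tends to $15$ mini-slots as $L\to\infty$, whereas the predicted gap is at least $\sqrt{45L}$. The independence assumption cannot represent a phase in which only one source is eligible at a time. There is no conflict with the simulations in~\cite{source}, which use $L\le5$.

\section{Summary}\label{sec:summary}

We analyzed the exact dynamics of symmetric age-threshold CSMA on an error-free collision channel. The infimum of its long-run AoI equals the centralized optimum precisely when $L\ge N(N+1)/2$. Below this threshold, we determined the gap up to absolute constants. We found its leading term for $1\ll L\ll N^2$ and for $0<L_c-L\ll N^2$.

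Two limitations remain. First, our theorems do not give the leading constant for fixed $L$, or when $L/N^2$ tends to a number in $(0,1/2)$. Second, they concern long-run averages. For fixed $N$ and $L$ with $H=(N-1)L$, Step 2 of Lemma~\ref{lem:congestion} shows that a network started with all sources eligible needs on average at least order $(1-p)^{-N(N-1)/2}$ transmissions to reach a solo one. The best choice of $p$ over a finite horizon is left open.

\end{document}
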